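\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Douglas--Rachford algorithm and alternating projections\\
for touching convex sets: a sharp comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

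\begin{abstract}\noindent
Bauschke, Dao, Noll and Phan computed exact convergence rates for a line
tangent to an epigraph in the plane. They found the Douglas--Rachford
algorithm to be faster than alternating projections, and asked about higher
dimensions and other sets. We treat two convex sets with $C^{1,\alpha}$
boundaries that touch at one point, in any dimension and without assuming an
error bound. If alternating projections need at most $M$ steps to reach
accuracy $\ve$, then the Douglas--Rachford algorithm reaches accuracy
$\theta\ve$, for any fixed $\theta>1$, in $O(M^\kappa)$ steps, where
$\kappa=\max\{1/2,(1-\alpha)/(2\alpha)\}$. This exponent is optimal for every
$\alpha\in\left]0,1\right]$. Thus the Douglas--Rachford algorithm wins when
$\alpha>1/3$, and it can lose when $\alpha<1/3$. Optimality follows from an
extension of the exact planar rates to two curved sets.
\end{abstract}

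\section{Introduction}

\subsection*{Two algorithms}

Let $A$ and $B$ be closed convex subsets of a Euclidean space $X$ of dimension
at least two, with $C=A\cap B\neq\varnothing$. For a closed convex set $S$, we
write $P_S$, $R_S=2P_S-\Id$, $d_S$ and $N_S$ for its projector, reflector,
distance function and normal cone. We compare two classical ways of finding a
point of $C$; see \cite{Bregman} for the first, \cite{LM,BCL} for the second,
and \cite{BC} for both.

\begin{fact}[method of alternating projections (MAP)]\label{f:map}
For $a\in A$, the points $a^{(m)}=(P_AP_B)^ma$ converge to a point of $C$, and
$\|a^{(m+1)}-c\|^2+d_B(a^{(m)})^2\le\|a^{(m)}-c\|^2$ for all $c\in C$.
\end{fact}

\begin{fact}[Douglas--Rachford algorithm (DRA)]\label{f:dra}
The operator $T=\Id-P_A+P_BR_A$ is firmly nonexpansive. Given $z_0\in X$, put
\begin{equation}
z_{n+1}=Tz_n,\qquad a_n=P_Az_n,\qquad b_n=P_BR_Az_n .
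\end{equation}
Then $z_n\to z_\infty\in\Fix T=C+N_{A-B}(0)$, and the shadows $a_n$ and $b_n$
converge to $c_\infty=P_Az_\infty\in C$.
\end{fact}

The DRA sequence \emph{terminates} if $z_n\in\Fix T$ for some $n$. Fix a closed
ball $U$ centred at $c_\infty$, of any positive radius. The costs of the two
methods are
\begin{align}
N(\ve)&=\min\{n\ge0 : d_C(a_k)\le\ve\text{ and }d_C(b_k)\le\ve\text{ for all }k\ge n\},\\
M(\ve)&=\min\{m\ge1 : d_C(a^{(m)})\le\ve\text{ for all }a\in A\cap U\}.
\end{align}
Both are nonincreasing in $\ve>0$, and $M(\ve)$ is finite by Dini's theorem.
We take the worst case over $U$ because, beyond the plane, the order of
convergence of MAP can depend on the starting point \cite{OSW}.

\subsection*{Goal and contributions}

The main theorem of Bauschke, Dao, Noll and Phan \cite[Theorem~5.3]{BDNP}
concerns the real axis and the epigraph of an even convex function $f$ tangent
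to it. It shows that the heights of the DRA iterates tend to some
$r_\infty>0$, that the abscissae satisfy
$x_{n+1}/x_n\to1/(1+r_\infty f''_+(0))$, and it gives the exact sublinear rate
when $f'$ behaves like a power. From examples such as $f=|\cdot|^p/p$, those
authors suggest that DRA outperforms MAP when the sets meet at zero angle. They
leave higher dimensions and other classes of sets open.

Later work gives rates for each method separately. Borwein, Li and Tam
\cite{BLT} bound the rate of DRA in any dimension when $T$ is H\"older regular.
For a hyperplane and the epigraph of $\|\cdot\|^p$, with $p$ even, they obtain
$O(n^{-1/(2p-2)})$, which is the order of MAP. Liu and Louren\c co
\cite{LL1,LL2} treat more general regularity moduli, and they note in
\cite[Section~7.2]{LL1} the difficulty of deriving rates for DRA from error
bounds on the sets. Ochiai, Sekiguchi and Waki \cite{OSW} find exact rates of
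MAP for certain semialgebraic sets. MAP is compared with the circumcentered
reflection method, for a hyperplane and an epigraph, in \cite{CRM}. Local linear
convergence of DRA under partial smoothness and nondegeneracy is studied in
\cite{LFP}. We know of no general comparison of DRA with MAP for touching sets.

Theorem~\ref{t:main} provides one. Suppose that $A$ and $B$ have
$C^{1,p-1}$ boundaries, where $1<p\le2$, and that they touch at one point. For
every nonterminating DRA sequence and every $\theta>1$, we obtain the following.

\begin{center}
\begin{tabular}{@{}r|l|l@{}}\toprule
$p$ & bound on $N(\theta\ve)$ & comparison\\ \midrule
$3/2<p\le2$ & $o\big(M(\ve)^{1/2}\big)$ & DRA is quadratically faster\\[1mm]
$4/3<p\le3/2$ & $O\big(M(\ve)^{(2-p)/(2p-2)}\big)$ & DRA is faster\\[1mm]
$p=4/3$ & $O\big(M(\ve)\big)$ & a tie is possible\\[1mm]
$1<p<4/3$ & $O\big(M(\ve)^{(2-p)/(2p-2)}\big)$ & MAP can be faster\\ \bottomrule
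\end{tabular}
\end{center}

\emph{None of these exponents can be lowered.} No error bound, growth
condition or semialgebraicity is assumed, and the theorem has versions in which
$B$ is not smooth at all. For $p=2$ the intersection may be arbitrary, and a
finer estimate extends the sublinear order $n^{-1/(p-2)}$ of \cite{BDNP}, where
now $p>2$ is the growth exponent, to all dimensions
(Corollary~\ref{c:order}). In the plane, Theorem~\ref{t:plane} extends the exact
rates of \cite[Theorem~5.3]{BDNP} to two curved sets. A new regime appears
there: DRA is sublinear when \emph{both} curvatures are infinite. This regime
is responsible for the threshold $4/3$.

\subsection*{Organization}

Section~\ref{s:aux} contains two statements about sequences. In
Section~\ref{s:map}, we turn the cost of MAP into a geometric inequality.
Section~\ref{s:dra} proves the comparison theorem, and Section~\ref{s:plane}
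gives the exact planar rates and the optimality of the exponents. We write
$s\lesssim t$ if $s\le Kt$ for a constant $K$, $s\asymp t$ if
$s\lesssim t\lesssim s$, and $s\sim t$ if $s/t\to1$.

\section{Auxiliary results}\label{s:aux}

The first statement is a local form of \cite[Proposition~2.4(iii)]{BDNP}. It
holds because the increments of the integral converge to $c$.

\begin{fact}\label{f:stolz}
Let $\psi\colon\left]0,\delta\right]\to\left]0,+\infty\right[$ be
nondecreasing and let $t_n\downarrow0$. If $(t_n-t_{n+1})/\psi(t_n)\to c>0$ and
$\psi(t_{n+1})/\psi(t_n)\to1$, then $\int_{t_n}^\delta dt/\psi(t)\sim cn$.
\end{fact}

The second will let us improve on the general bound $o(k^{-1/2})$ for the
length of the $k$th DRA step (for which see \cite{DY}).

\begin{lemma}[summation by parts]\label{l:parts}
Let $k\ge1$. For $0\le n\le k$, let $v_n,y_n\in X$ and $q_n\ge\|v_n\|^2$.
Suppose that, for $0\le n<k$,
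\begin{align}
\|v_{n+1}\|^2&\le\|v_n\|^2-\|v_{n+1}-v_n\|^2,\label{e:firm}\\
\|v_{n+1}\|^2&\le q_n-q_{n+1}+\scal{y_{n+1}}{v_n}-\scal{y_n}{v_{n+1}}.\label{e:skew}
\end{align}
Set $Q=\sum_{n=0}^kq_n$ and $Y=(\sum_{n=0}^k\|y_n\|^2)^{1/2}$. Then
$k\|v_k\|\le6\sqrt Q+28Y$.
\end{lemma}

\begin{proof}
Choose $j\in\{1,\dots,k\}$ maximizing $j\|v_j\|$, and put $\rho=\|v_j\|$. It
suffices to bound $j\rho$. If $j\le3$, then $j\rho\le3\sqrt Q$. Otherwise
$[j/2,3j/4]$ contains at least $j/8$ integers, so one of them, $i$, satisfies
$q_i\le8Q/j$. Maximality gives $\|v_i\|\le2\rho$. By \eqref{e:firm}, we have
$\sum_{n=i}^{j-1}\|v_{n+1}-v_n\|^2\le4\rho^2$ and $\|v_n\|\ge\rho$ for $n\le j$.
The inner products in \eqref{e:skew} can be rewritten as
\[
\scal{y_{n+1}}{v_{n+1}}-\scal{y_n}{v_n}+\scal{y_n+y_{n+1}}{v_n-v_{n+1}}.
\]
Summing over $i\le n<j$ and applying Cauchy--Schwarz, we get
\[
\tfrac14j\rho^2\le 8Q/j+Y\rho+2Y\rho+4Y\rho .
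\]
Hence $(j\rho)^2\le32Q+28Y(j\rho)$, and so $j\rho\le\sqrt{32Q}+28Y$.
\end{proof}

\section{Method of alternating projections (MAP)}\label{s:map}

From now on the sets touch. We place the origin at $c_\infty$ and assume that,
for a unit vector $e$,
\begin{equation}\label{e:sep}
\boxed{\;c_\infty=0\in C,\qquad \scal{e}{a}\le0\le\scal{e}{b}
\quad\text{for all $a\in A$ and $b\in B$.}\;}
\end{equation}
Put $H=\{e\}^\perp$ and $\bar y=P_Hy$. Then $C\subseteq H$ and
$C+\RR_+e\subseteq\Fix T$.

\begin{definition}[smoothness at the contact set]\label{d:smooth}
Let $p>1$. The set $A$ is \emph{$p$-smooth} if every point of $C$ has a
neighbourhood $V$ and a constant $\ell>0$ such that
\begin{equation}\label{e:smooth}
c+y-\ell\|y\|^pe\in A\qquad\text{whenever $c\in C\cap V$, $y\in H$ and $c+y\in V$.}
\end{equation}
For $B$, replace $e$ by $-e$.
\end{definition}

If $A$ is $p$-smooth, then it is $q$-smooth for $1<q<p$, and
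$N_A(c)=\RR_+e$ for all $c\in C$. Suppose that $A$ has nonempty interior
disjoint from $B$, and that its boundary is of class $C^{1,\alpha}$. Then
\eqref{e:sep} holds by separation, and $A$ is $(1+\alpha)$-smooth by Taylor's
formula.

Linear convergence of MAP is known to force an error bound \cite{LTT}. In the
same spirit, the next inequality holds at every speed of convergence. Its proof
uses the classical three-point property of projections \cite{CT}.

\begin{proposition}[an error bound from the cost of MAP]\label{p:eb}
For all $a\in A\cap U$ and $\ve>0$, we have
$d_C(a)\le\ve+\sqrt{M(\ve)}\,d_B(a)$.
\end{proposition}

\begin{proof}
Since $a^{(m)}\in A$ and $a^{(m+1)}=P_AP_Ba^{(m)}$,
\[
d_B(a^{(m)})^2\ge\|a^{(m)}-a^{(m+1)}\|^2+\|a^{(m+1)}-P_Ba^{(m)}\|^2
\ge\|a^{(m)}-a^{(m+1)}\|^2+d_B(a^{(m+1)})^2 .
\]
The squared step lengths therefore sum to at most $d_B(a)^2$. By
Cauchy--Schwarz, the first $M(\ve)$ steps move the point by at most
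$\sqrt{M(\ve)}\,d_B(a)$.
\end{proof}

Smoothness of $A$ makes the horizontal part of a gap count for less than the
vertical part.

\begin{proposition}\label{p:pair}
Let $A$ be $p$-smooth and let $\sigma>1$. There is $K>0$ such that, for all
$a\in A$ and $b\in B$ in some neighbourhood of $0$ and all $\ve>0$,
\begin{equation}
d_C(b)\le\sigma\ve+K\sqrt{M(\ve)}\,\big(\scal{e}{b-a}+\|b-a\|^p\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta=1-1/\sigma$, $c=P_Cb$ and $y=(\bar b-\bar a)/(\sigma-1)$. For $a$
and $b$ near $0$, convexity and \eqref{e:smooth} give
\[
a'=(1-\delta)a+\delta(c+y-\ell\|y\|^pe)\in A\cap U,\qquad
b'=(1-\delta)b+\delta c\in B .
\]
The horizontal parts cancel in the difference, so
$b'-a'=\big((1-\delta)\scal{e}{b-a}+\delta\ell\|y\|^p\big)e$. By
Proposition~\ref{p:eb},
\[
d_C(b)/\sigma=d_C(b')\le\ve+\big(\sqrt{M(\ve)}+1\big)\|b'-a'\| .
\]
It remains to recall that $M(\ve)\ge1$.
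\end{proof}

\begin{corollary}[MAP is slow for two smooth sets]\label{c:lower}
If $A$ and $B$ are $p$-smooth and $0$ is not interior to $C$ relative to $H$,
then $M(\ve)\gtrsim\ve^{2-2p}$ as $\ve\downarrow0$.
\end{corollary}

\begin{proof}
Take a unit vector $y\in H\cap N_C(0)$ and a constant $\ell$ valid for both
sets. The point $a=2\ve y-\ell(2\ve)^pe$ lies in $A\cap U$ for small $\ve$. It
satisfies $d_C(a)\ge2\ve$ and $d_B(a)\le2\ell(2\ve)^p$. Now apply
Proposition~\ref{p:eb}.
\end{proof}

\begin{example}[power growth]\label{ex:power}
Let $f,g\colon H\to[0,+\infty]$ be convex and lower semicontinuous, and let
\begin{equation}\label{e:graphs}
A=\{x+re : x\in H,\ r\le-g(x)\},\qquad B=\{x+re : x\in H,\ r\ge f(x)\}.
\end{equation}
Suppose that $f(x)+g(x)\asymp\|x\|^p$ near $0$, where $p>1$. Then $C=\{0\}$,
both sets are $p$-smooth, and $M(\ve)\asymp\ve^{2-2p}$.
\end{example}

\begin{proof}
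Only the upper bound on $M$ needs an argument. By Dini's theorem, we may assume
that $U$ is small. Let $a=x+re\in A\cap U$ and $P_Ba=x'+r'e$. Since $f$ is
Lipschitz near $0$,
\[
\|x\|^p\lesssim f(x)+g(x)\le r'-r+f(x)-f(x')\lesssim d_B(a).
\]
Also $|r|\le r'-r\le d_B(a)$. Hence $\|a\|^p\lesssim d_B(a)$. By
Fact~\ref{f:map}, the number of indices $m$ with $t<\|a^{(m)}\|\le2t$ is
$O(t^{2-2p})$. Sum this over $t=2^j\ve$, $j\ge0$.
\end{proof}

\section{Douglas--Rachford algorithm (DRA)}\label{s:dra}

We keep \eqref{e:sep} and assume that
\begin{equation}
\boxed{\;\text{the DRA sequence does not terminate.}\;}
\end{equation}
(Otherwise $N$ is bounded.) Write $z_n=x_n+r_ne$ with $x_n\in H$, and set
\[
v_n=z_{n+1}-z_n=b_n-a_n,\qquad u_n=z_n-a_n,\qquad w_n=u_n+v_n .
\]
Then $R_Az_n=b_n-w_n$, so that
\begin{equation}\label{e:normals}
u_n\in N_A(a_n),\qquad -w_n\in N_B(b_n),\qquad z_{n+1}=b_n+u_n=a_n+w_n .
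\end{equation}
Put $h_n=\scal{e}{v_n}$ and $\lambda_n=\scal{e}{u_n}$. From \eqref{e:sep} and
$u_n=z_n-a_n=z_{n+1}-b_n$, we get
\begin{equation}\label{e:heights}
h_n=r_{n+1}-r_n\ge0\qquad\text{and}\qquad r_n\le\lambda_n\le r_{n+1}.
\end{equation}
As in \cite{BDNP}, the key point is that the heights have a positive limit.
Here this holds for every starting point.

\begin{proposition}[the limit height]\label{p:height}
If $N_A(0)=\RR_+e$, then $x_n\to0$ and $r_n\uparrow r_\infty>0$.
\end{proposition}

\begin{proof}
Since $P_Az_\infty=0$, we have $z_\infty=r_\infty e$ with $r_\infty\ge0$.
Suppose that $r_\infty=0$. Then $\lambda_n\le0$ for all $n$ by
\eqref{e:heights}. If $u_n\ne0$ infinitely often, then a cluster point of
$u_n/\|u_n\|$ is a unit vector of $N_A(0)$. It equals $e$, which contradicts
$\lambda_n\le0$. Thus $u_n=0$ for all large $n$. But then $z_{n+1}=b_n\in B$ and
$z_{n+1}=a_{n+1}\in A$, so the sequence terminates.
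\end{proof}

Until the end of the proof of Theorem~\ref{t:main}, we assume that
\begin{equation}
\boxed{\;\text{$A$ is $p$-smooth, where $1<p\le2$,}\;}
\end{equation}
and we put $p'=p/(p-1)$, $s_n=d_C(x_n)$ and $\Delta_n=s_n^2-s_{n+1}^2$.
Constants, and the meaning of ``large'' for an index, may depend on $A$, $B$,
$U$, $p$, $z_0$ and on the number $\theta$ below. They never depend on the
accuracy $\ve$.

\begin{lemma}[one DRA step]\label{l:step}
For large $n$,
\begin{gather}
h_n+\|v_n\|^2+\|\bar u_n\|^{p'}\lesssim\Delta_n\le2s_n\|v_n\|,\label{e:energy}\\
\max\{d_C(a_n),d_C(b_n)\}\le s_n,\qquad s_{n+1}\le d_C(b_n)+\|\bar u_n\|.\label{e:shadow}
\end{gather}
In particular, $s_n$ eventually decreases to $0$.
\end{lemma}

\begin{proof}
Let $c=P_Cx_n$. Expanding with \eqref{e:normals} gives
\[
\|z_n-c\|^2-\|z_{n+1}-c\|^2=\|v_n\|^2+2\scal{u_n}{a_n-c}-2\scal{w_n}{b_n-c}.
\]
The left side is at most $\Delta_n-(r_n+r_{n+1})h_n$, and
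$\scal{w_n}{b_n-c}\le0$. By \eqref{e:smooth} and $u_n\in N_A(a_n)$,
\begin{equation}\label{e:test}
\scal{u_n}{a_n-c}\ge\scal{\bar u_n}{y}-\ell r_\infty\|y\|^p
\qquad\text{for all small }y\in H .
\end{equation}
Since $\bar u_n\to0$, we may take $y$ in the direction of $\bar u_n$ with
$\|y\|^{p-1}=\|\bar u_n\|/(2\ell r_\infty)$. This yields
$\scal{u_n}{a_n-c}\gtrsim\|\bar u_n\|^{p'}$. As $r_n\to r_\infty>0$, the first
inequality in \eqref{e:energy} follows. The second comes from
$0\le s_n-s_{n+1}\le\|v_n\|$.

The nonexpansive maps $P_A$ and $P_BR_A$ both send $c+r_ne$ to $c$, and this
point is at distance $s_n$ from $z_n$. This proves the first part of
\eqref{e:shadow}. The second holds because $x_{n+1}=\bar b_n+\bar u_n$ and
$C\subseteq H$.
\end{proof}

The heights $h_n$ enter \eqref{e:energy} to the first power, whereas the gap
enters Fact~\ref{f:map} squared. This is the source of the quadratic gain. To
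keep that gain when $p<2$, we need better control of $\|v_n\|$. The first of the
following two estimates plays a role similar to the descent of the
Douglas--Rachford envelope \cite{PSB} in the smooth case.

\begin{proposition}[length of the steps]\label{p:res}
The norms $\|v_n\|$ are nonincreasing. For large $m$ and all $k\ge1$,
\begin{equation}\label{e:res1}
\|v_{m+k}\|\lesssim\frac{s_m}{k}+\frac1{\sqrt k}\Big(\frac{s_m^2}{k}\Big)^{1/p'} .
\end{equation}
If $C=\{0\}$, then also
\begin{equation}\label{e:res2}
\|v_{m+k}\|\lesssim\frac{s_m}{k}+\frac1{\sqrt k}\max_{m\le n\le m+k}\|a_n\| .
\end{equation}
\end{proposition}

\begin{proof}
Firm nonexpansiveness of $T$ gives \eqref{e:firm}. Put
$\omega_n=\scal{u_{n+1}}{v_n}-\scal{u_n}{v_{n+1}}$. We have
\[
a_{n+1}-a_n=v_n-(u_{n+1}-u_n),\qquad b_{n+1}-b_n=v_{n+1}-(u_{n+1}-u_n).
\]
Inserting these into the normal cone inequalities from \eqref{e:normals}, we
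find
\begin{align}
0&\le\scal{u_{n+1}}{a_{n+1}-a_n}-\scal{w_{n+1}}{b_{n+1}-b_n}
 =\omega_n-\|v_{n+1}\|^2,\label{e:om1}\\
0&\le\scal{w_n}{b_{n+1}-b_n}-\scal{u_n}{a_{n+1}-a_n}
 =\scal{v_n}{v_{n+1}}-\omega_n.\label{e:om2}
\end{align}

We first use \eqref{e:om1}. By \eqref{e:heights}, the vertical components
contribute to $\omega_n$ the amount
\[
\lambda_{n+1}h_n-\lambda_nh_{n+1}\le r_{n+2}h_n-r_nh_{n+1}
=r_nh_n-r_{n+1}h_{n+1}+h_n^2+2h_nh_{n+1}.
\]
By \eqref{e:energy}, $h_n^2+2h_nh_{n+1}\lesssim s_n^2\|v_n\|^2$, so this
quantity is at most $\frac12\|v_n\|^2$ for large $n$. Hence twice \eqref{e:om1}
implies \eqref{e:skew} with
\[
q_n=2r_nh_n+\|v_n\|^2\lesssim\Delta_n\qquad\text{and}\qquad y_n=2\bar u_n .
\]
Apply Lemma~\ref{l:parts} to the indices $m,\dots,m+k$. We have
$Q\lesssim s_m^2$. Since $p'\ge2$, H\"older's inequality and \eqref{e:energy}
give $Y\lesssim\sqrt k\,(s_m^2/k)^{1/p'}$. This proves \eqref{e:res1}.

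Now let $C=\{0\}$ and put
$q_n=-\scal{z_n}{v_n}=\frac12(\|z_n\|^2-\|z_{n+1}\|^2+\|v_n\|^2)$. Because
$T0=0$ and $T$ is firmly nonexpansive, for large $n$ we have
\[
\|v_n\|^2\le q_n\le\|z_n\|^2-\|z_{n+1}\|^2\le\Delta_n .
\]
Substituting $u_n=z_n-a_n$ into $\omega_n$ gives
\[
\omega_n=q_{n+1}-q_n+\|v_n\|^2+\scal{v_n}{v_{n+1}}
-\scal{a_{n+1}}{v_n}+\scal{a_n}{v_{n+1}} .
\]
Thus \eqref{e:om2} and $\|v_{n+1}\|\le\|v_n\|$ imply \eqref{e:skew} with
$y_n=a_n$. Lemma~\ref{l:parts} yields \eqref{e:res2}.
\end{proof}

We can now compare the two methods.

\begin{theorem}[DRA versus MAP]\label{t:main}
Assume \eqref{e:sep}, let $A$ be $p$-smooth with $1<p\le2$, and let $\theta>1$.
For every nonterminating DRA sequence, the following hold as $\ve\downarrow0$.
\begin{enumerate}
\item If $p=2$, then
\[
N(\theta\ve)=O\Big(\int_\ve^1\Big(\sqrt{M(t)}+\frac1t\Big)\,dt\Big).
\]
\item If $p<2$ and $C=\{0\}$, then
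\[
N(\theta\ve)\le o\big(M(\ve)^{1/2}\big)+O\big(M(\ve)^{(2-p)/(2p-2)}+\ve^{p-2}\big).
\]
\item Suppose that $B$ is also $p$-smooth, and that $p=2$ or $C=\{0\}$. Then
\[
N(\theta\ve)=
\begin{cases}
o\big(M(\ve)^{1/2}\big),&\text{if }p>3/2;\\[1mm]
O\big(M(\ve)^{(2-p)/(2p-2)}\big),&\text{if }p\le3/2.
\end{cases}
\]
In particular, $N(\theta\ve)=o(M(\ve))$ whenever $p>4/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\sigma$ with $1<\sigma<\sqrt\theta$. Choose $m_0$ so large that
$s_{m_0}\le1$, that Lemma~\ref{l:step} and Proposition~\ref{p:res} apply from
$m_0$ on, and that, by Proposition~\ref{p:pair},
\begin{equation}\label{e:key}
d_C(b_n)\le\sigma\ve+O\big(\sqrt{M(\ve)}\,(h_n+\|v_n\|^p)\big)
\qquad\text{for all $n\ge m_0$ and $\ve>0$.}
\end{equation}
By \eqref{e:shadow}, if $n\ge m_0$ and $s_n\le\theta\ve$, then
$N(\theta\ve)\le n$.

(i): Put $\ve_j=\theta^{j/2}\ve$. Suppose that $m\ge m_0$ and
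$s_m\le\ve_{j+2}$, and let $k\ge1$. Some $n\in[m,m+k[$ satisfies
$\Delta_n\le\theta^2\ve_j^2/k$. We combine \eqref{e:energy}, \eqref{e:shadow}
and \eqref{e:key}, the last with $\ve_j$ in place of $\ve$, to get
\[
s_{m+k}\le s_{n+1}\le\sigma\ve_j
+O\Big(\sqrt{M(\ve_j)}\,\frac{\ve_j^2}{k}+\frac{\ve_j}{\sqrt k}\Big).
\]
Since $\sigma<\sqrt\theta$, we obtain $s_{m+k}\le\ve_{j+1}$ for an integer
\[
k\lesssim1+\ve_j\sqrt{M(\ve_j)}
\lesssim\int_{\ve_{j-1}}^{\ve_j}\Big(\sqrt{M(t)}+\frac1t\Big)\,dt .
\]
Let $J$ be the largest integer with $\ve_J\le1$. Starting at $m_0$ and applying
this for $j=J,J-1,\dots,1$, we reach $s_n\le\ve_2=\theta\ve$ within the stated
number of steps.

(ii): Let $\ve\le1$ and put
\[
\alpha=p-1,\quad \beta=\frac{\alpha}{1-\alpha},\quad \tau=\min\{1,\beta\},\quad
\gamma=\min\Big\{\alpha,\frac1{4\beta}\Big\},\quad L=\sqrt{M(\ve)} .
\]
Note that $p'-2=1/\beta$ and $\beta(1-\alpha)=\alpha$. We must show that
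$N(\theta\ve)\le o(L)+O(L^{1/\beta}+\ve^{\alpha-1})$.

\emph{Step 1: halving $s_n$.} We claim that there is $K\ge1$ such that, whenever
$m\ge m_0$, $s_m\le t\le1$ and $k$ is an integer,
\begin{equation}\label{e:halve}
k\ge K\big(t^{-1/\beta}+(Lt^\gamma)^{1/\tau}\big)
\quad\Rightarrow\quad s_{m+2k}\le\max\{\theta\ve,t/2\}.
\end{equation}
Pick $n\in[m+k,m+2k[$ with $\Delta_n\le t^2/k$. Using
$\|v_n\|\le\|v_{m+k}\|$ together with \eqref{e:energy}, \eqref{e:shadow},
\eqref{e:res1} and \eqref{e:key}, we get
\begin{equation}\label{e:four}
s_{m+2k}\le\sigma\ve+t\cdot O\Big(\big(t^{-1/\beta}/k\big)^{1/p'}
+L\big[tk^{-1}+t^\alpha k^{-p}+t^{2\alpha-1}k^{-(1+3\alpha)/2}\big]\Big).
\end{equation}
The first two terms in the square bracket are at most $t^\gamma k^{-\tau}$. The
third is at most $k^{-\tau-1/4}$. For $\alpha\ge1/2$ this is immediate. For
$\alpha<1/2$, the inequality $1/t\le k^\beta$ gives
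$t^{2\alpha-1}\le k^{\beta(1-2\alpha)}=k^{2\alpha-\beta}$, so the third term is
at most $k^{-\beta-(1-\alpha)/2}\le k^{-\tau-1/4}$. Since
$k^{-1/4}\le t^{1/(4\beta)}\le t^\gamma$, the whole bracket is at most
$3t^\gamma k^{-\tau}$. The $O$-term in \eqref{e:four} is therefore
$O(K^{-1/p'}+K^{-\tau})$. For large $K$ it is at most
$(\theta-\sigma)/(2\theta)$, and then
\[
s_{m+2k}\le\sigma\ve+(\theta-\sigma)\frac{t}{2\theta}\le\max\{\theta\ve,t/2\}.
\]

\emph{Step 2: repeated halving.} Let $t_0,t\in\left]0,1\right]$, and choose
$m(t_0)\ge m_0$ with $s_{m(t_0)}\le t_0$. Apply \eqref{e:halve} successively at
the levels $2^{-j}t_0>t$, stopping if $s_n\le\theta\ve$ occurs. The costs form
two geometric series. Hence $s_{n_1}\le\max\{\theta\ve,t\}$ for some
$n_1\ge m_0$ with
\begin{equation}\label{e:n1}
n_1\le m(t_0)+K_1\big(t^{-1/\beta}+t_0^{\gamma/\tau}L^{1/\tau}\big),
\end{equation}
where $K_1$ is independent of $t_0$, $t$ and $\ve$.

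\emph{Step 3: the shadows.} Let $R\ge1$ be a constant to be chosen; the implied
constants in this step do not depend on it. Take
\[
k=\big\lceil L^{1/\beta}+R\ve^{\alpha-1}\big\rceil\qquad\text{and}\qquad
t=k^{-\beta},
\]
so that $Lt\le1$. Put $J=\lceil1/(1-\alpha)\rceil$. We claim that, if $R$ is
large enough,
\begin{equation}\label{e:claim}
N(\theta\ve)\le n_1+(J+1)k .
\end{equation}
This is clear if $s_{n_1}\le\theta\ve$, so assume that $s_n\le t$ for
$n\ge n_1$. Then $Lh_n\lesssim Lt\|v_n\|\le\|v_n\|$ by \eqref{e:energy}. As
$C=\{0\}$ and $a_n=b_n-v_n$, \eqref{e:key} gives
\begin{equation}\label{e:ab}
\max\{\|a_n\|,\|b_n\|\}\le\sigma\ve+O\big((1+L\|v_n\|^\alpha)\|v_n\|\big)
\qquad(n\ge n_1).
\end{equation}
Summing \eqref{e:energy} and using the monotonicity of $\|v_n\|$, we obtain
\begin{equation}\label{e:crude}
\|v_n\|\lesssim\frac t{\sqrt k}\quad\text{and}\quad
1+L\|v_n\|^\alpha\lesssim k^{\beta-\alpha\beta-\alpha/2}=k^{\alpha/2}
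\qquad(n\ge n_1+k).
\end{equation}
Inserting \eqref{e:ab} and \eqref{e:crude} into \eqref{e:res2} yields
\[
\|v_{m+k}\|\lesssim\frac tk+\frac\ve{\sqrt k}+k^{-(1-\alpha)/2}\|v_m\|
\qquad(m\ge n_1+k).
\]
We apply this $J$ times, starting from \eqref{e:crude}. Since
$J(1-\alpha)/2\ge1/2$, it follows that
\[
\|v_n\|\lesssim\max\{t/k,\ \ve/\sqrt k\}\qquad\big(n\ge n_1+(J+1)k\big).
\]
If the maximum is $t/k=k^{-1/(1-\alpha)}$, then
$L\|v_n\|^\alpha\lesssim Lk^{-\beta}\le1$. The $O$-term in \eqref{e:ab} is then
$O(k^{-1/(1-\alpha)})=O(R^{-1/(1-\alpha)}\ve)$. If the maximum is $\ve/\sqrt k$,
then by \eqref{e:crude} that term is
$O(k^{-(1-\alpha)/2}\ve)=O(R^{-(1-\alpha)/2}\ve)$. For large $R$ it is at most
$(\theta-\sigma)\ve$ in both cases, which proves \eqref{e:claim}.

Finally, $t^{-1/\beta}=k$ and $L^{1/\tau}\le L+L^{1/\beta}$. So \eqref{e:n1} and
\eqref{e:claim} give
\[
N(\theta\ve)\le m(t_0)+K_1t_0^{\gamma/\tau}L+O(L^{1/\beta}+\ve^{\alpha-1}),
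\]
with a constant independent of $t_0$. For fixed $t_0$, we have
$m(t_0)\le\ve^{\alpha-1}$ when $\ve$ is small. As $t_0$ is arbitrary, (ii)
follows.

(iii): The point $0$ is not interior to $C$ relative to $H$, since otherwise
$z_n\in C+\RR_+e\subseteq\Fix T$ for large $n$. By Corollary~\ref{c:lower},
$M(\ve)\gtrsim\ve^{2-2p}\to+\infty$. If $p<2$, then
$\ve^{p-2}\lesssim M(\ve)^{(2-p)/(2p-2)}$, and this exponent is less than $1/2$
exactly when $p>3/2$. So (ii) gives the claim. If $p=2$, then for every
$t_0\in\left]\ve,1\right[$ the integral in (i) is at most
$t_0\sqrt{M(\ve)}+\sqrt{M(t_0)}+\ln(1/\ve)$. Hence it is $o(\sqrt{M(\ve)})$.
\end{proof}

\begin{remark}
The factor $\theta$ can be dropped whenever $M(\ve/2)\lesssim M(\ve)$, as in
Example~\ref{ex:power}. The theorem also covers the case in which $A$ is the
hyperplane $H$ and $r_0\ge0$, as in \cite{BDNP}. Indeed, by \eqref{e:heights},
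the DRA sequence is unchanged if $H$ is replaced by the half-space $H-\RR_+e$,
which is $2$-smooth. This replacement changes $M$ by at most $1$.
\end{remark}

Part (i) gives the correct order under power growth, with no smoothness away
from the solution.

\begin{corollary}[exact order in every dimension]\label{c:order}
In the setting of Example~\ref{ex:power}, consider a nonterminating DRA
sequence. If $p=2$, then $a_n$ and $b_n$ converge to $0$ R-linearly. If $p>2$,
then
\[
\|a_n\|\asymp\|b_n\|\asymp\|x_n\|\asymp n^{-1/(p-2)} .
\]
\end{corollary}

\begin{proof}
The set $A$ is $2$-smooth and $\sqrt{M(t)}\lesssim t^{1-p}$.
Theorem~\ref{t:main}(i) gives $N(\ve)\lesssim\ln(1/\ve)$ if $p=2$, and
$N(\ve)\lesssim\ve^{2-p}$ if $p>2$. These are the upper bounds for $a_n$ and
$b_n$.

Let $p>2$ and let $n$ be large. Inequality \eqref{e:test} holds with this $p$
and $c=0$, and $\scal{u_n}{a_n}\le\|\bar u_n\|\|a_n\|$. Taking $y$ of length
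$2\|a_n\|$ in the direction of $\bar u_n$ gives
$\|\bar u_n\|\lesssim\|a_n\|^{p-1}$. (If $a_n=0$, then $\bar u_n=0$.) In the
same way, $\|\bar w_n\|\lesssim\|b_n\|^{p-1}$. By \eqref{e:shadow}, both norms
are $O(s_n^{p-1})$, where $s_n=\|x_n\|>0$. Since $x_n=\bar a_n+\bar u_n$ and
$x_n=\bar b_n-\bar w_n+2\bar u_n$, we obtain $\|a_n\|\sim\|b_n\|\sim s_n$.
Moreover, $s_n-s_{n+1}\le\|\bar w_n-\bar u_n\|\lesssim s_n^{p-1}$. Hence
$s_{n+1}^{2-p}-s_n^{2-p}\lesssim1$, and so $s_n\gtrsim n^{-1/(p-2)}$.
\end{proof}

\section{Exact rates in the plane}\label{s:plane}

Let $X=\RR^2$ and $e=(0,1)$, and identify $H$ with $\RR$. The sets $A$ and $B$
are given by \eqref{e:graphs}, where $f,g\colon\RR\to[0,+\infty]$ are convex and
lower semicontinuous, and
\begin{equation}
\boxed{\;\begin{gathered}
\text{$f$ and $g$ are even and differentiable near $0$,}\\
\text{$f(0)=g(0)=0$, and $f+g>0$ elsewhere.}
\end{gathered}\;}
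\end{equation}
Let $\xi_n$ and $\eta_n$ be the abscissae of $a_n$ and $b_n$, and put
$\mu_n=\lambda_n+h_n$ and $y_n=2\xi_n-x_n$. For large $n$, \eqref{e:normals}
says that $\lambda_n,\mu_n\ge0$ and
\begin{equation}\label{e:plane}
x_n=\xi_n+\lambda_ng'(\xi_n),\qquad y_n=\eta_n+\mu_nf'(\eta_n),\qquad
x_{n+1}=x_n-\xi_n+\eta_n .
\end{equation}
If $x_n>0$, then $0<\xi_n\le x_n$, so $-x_n<y_n\le x_n$. Also, $\eta_n$ has the
sign of $y_n$ and $|\eta_n|\le|y_n|$. Since $x_{n+1}=\frac12(x_n-y_n)+\eta_n$,
it follows that $0<x_{n+1}\le x_n$. This has two consequences.
\begin{itemize}
\item If $f$ and $g$ are finite and differentiable everywhere, then
\eqref{e:plane} holds for all $n$, and no DRA sequence with $x_0\ne0$
terminates.
\item For every nonterminating sequence, Proposition~\ref{p:height} gives
$r_\infty>0$. Thus $x_n$ is eventually nonzero and of constant sign. By
symmetry, we take it to be positive.
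\end{itemize}

We call $\psi$ \emph{regular} if $\psi(t')/\psi(t)\to1$ whenever $t\downarrow0$
and $t'/t\to1$. For instance, $\psi$ is regular if $\psi(t)\sim ct^q$ with
$c>0$. Below, $\delta>0$ is small and fixed.

\begin{theorem}[DRA sequence for two curved sets]\label{t:plane}
Consider a nonterminating DRA sequence, and suppose that $f''_+(0)$ and
$g''_+(0)$ exist in $[0,+\infty]$. Put $\pi_f=1/(1+r_\infty f''_+(0))$ and
$\pi_g=1/(1+r_\infty g''_+(0))$. Then
\begin{equation}\label{e:ratio}
\frac{x_{n+1}}{x_n}\to\pi_f\pi_g+(1-\pi_f)(1-\pi_g),
\end{equation}
and exactly one of the following holds.
\begin{enumerate}
\item One second derivative is $0$, the other is $+\infty$, and $x_n\to0$
superlinearly.
\item At least one second derivative is finite and positive, and $x_n\to0$
linearly.
\item Both are $0$, and $x_n\to0$ sublinearly. If $\psi=f'+g'$ is regular, then
\[
\int_{x_n}^\delta\frac{dt}{\psi(t)}\sim r_\infty n\qquad\text{and}\qquad
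\xi_n\sim\eta_n\sim x_n .
\]
\item Both are $+\infty$, and $x_n\to0$ sublinearly. If $f'$ and $g'$ are
strictly increasing near $0$ and $\psi=(f')^{-1}+(g')^{-1}$ is regular, then
\[
\int_{x_n/r_\infty}^\delta\frac{dt}{\psi(t)}\sim\frac n{r_\infty}
\qquad\text{and}\qquad |\xi_n|+|\eta_n|\sim\psi(x_n/r_\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:heights}, both $\lambda_n$ and $\mu_n$ tend to $r_\infty>0$. Thus
\eqref{e:plane} gives $\xi_n/x_n\to\pi_g$, $y_n/x_n\to2\pi_g-1$ and
$\eta_n/x_n\to(2\pi_g-1)\pi_f$. This proves \eqref{e:ratio}. The limit there is
$0$ exactly when $\{\pi_f,\pi_g\}=\{0,1\}$, and it is $1$ exactly when
$\pi_f=\pi_g\in\{0,1\}$. It remains to prove the asymptotic formulas.

(iii): Here $\xi_n\sim\eta_n\sim x_n$ and $\eta_n\le\xi_n$. The step
$x_n-x_{n+1}=\lambda_ng'(\xi_n)+\mu_nf'(\eta_n)$ lies between
$\lambda_n\psi(\eta_n)$ and $\mu_n\psi(\xi_n)$. By regularity,
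$x_n-x_{n+1}\sim r_\infty\psi(x_n)$. Apply Fact~\ref{f:stolz}.

(iv): Here $\xi_n=o(x_n)$, $\eta_n=o(x_n)$ and $y_n\sim-x_n$, so $\eta_n<0$ for
large $n$. Put $t_n=x_n/r_\infty$. By \eqref{e:plane}, $g'(\xi_n)\sim t_n$ and
$f'(|\eta_n|)\sim t_n$. The step $x_n-x_{n+1}=\xi_n+|\eta_n|$ lies between
$\psi(g'(\xi_n))$ and $\psi(f'(|\eta_n|))$, so it is asymptotic to $\psi(t_n)$.
Hence $(t_n-t_{n+1})/\psi(t_n)\to1/r_\infty$, and Fact~\ref{f:stolz} applies.
\end{proof}

The choice $g=0$ gives $\pi_g=1$ and recovers the rates of
\cite[Theorem~5.3]{BDNP}. Case (iv) cannot occur for a line.

\begin{example}[$\frac1p|x|^p$ on both sides]\label{ex:both}
Let $f=g=\frac1p|\cdot|^p$ with $1<p<+\infty$, and let $x_0\ne0$. The DRA
sequence does not terminate. For large $n$, the shadows lie on the graphs of
$-g$ and $f$. Theorem~\ref{t:plane} applies, with $\psi(t)=2t^{1/(p-1)}$ if
$p<2$ and $\psi(t)=2t^{p-1}$ if $p>2$. It gives the following rates.
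\begin{center}
\begin{tabular}{@{}r|l@{}}\toprule
$p$ & behaviour of the DRA shadows\\ \midrule
$1<p<2$ & $\displaystyle\|a_n\|\sim\|b_n\|\sim
 \Big(\frac{(p-1)r_\infty}{2(2-p)n}\Big)^{1/(2-p)}$\\[4mm]
$p=2$ & $\|a_n\|\to0$ linearly with rate $(1+r_\infty^2)/(1+r_\infty)^2$\\[2mm]
$2<p<+\infty$ & $\|a_n\|\sim\|b_n\|\sim\big(2(p-2)r_\infty n\big)^{-1/(p-2)}$\\
\bottomrule
\end{tabular}
\end{center}
By Example~\ref{ex:power}, $M(\ve)\asymp\ve^{2-2p}$. Hence, for $p\neq2$ and
every $\theta>1$,
\begin{equation}\label{e:sharp}
N(\theta\ve)\asymp\ve^{-|p-2|}\asymp M(\ve)^{|p-2|/(2p-2)} .
\end{equation}
In particular, if $p<4/3$, then every MAP sequence converges to $0$ at a
strictly faster order than the DRA shadows. If $p=4/3$, then $N\asymp M$.
\end{example}

\begin{corollary}[the optimal exponent]
Let $0<\alpha\le1$ and $\theta>1$. Consider all pairs of closed convex sets with
nonempty interiors and $C^{1,\alpha}$ boundaries that meet in exactly one point.
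The least $\kappa$ such that $N(\theta\ve)=O(M(\ve)^\kappa)$ for all such pairs
and all starting points is
\[
\kappa=\max\Big\{\frac12,\ \frac{1-\alpha}{2\alpha}\Big\}.
\]
\end{corollary}

\begin{proof}
Such a pair can be separated by a hyperplane, and both sets are
$(1+\alpha)$-smooth. Theorem~\ref{t:main}(iii) therefore gives the upper bound.
The sets of Example~\ref{ex:both} have $C^{1,\alpha}$ boundaries for every
$p\ge1+\alpha$. In \eqref{e:sharp}, the choice $p=1+\alpha<2$ forces
$\kappa\ge(1-\alpha)/(2\alpha)$, and letting $p\to+\infty$ forces
$\kappa\ge1/2$.
\end{proof}

To sum up, for smooth convex sets touching at one point, the advantage of DRA
observed in \cite{BDNP} is guaranteed in every dimension exactly when the
normals are H\"older continuous with exponent greater than $1/3$. For
$\alpha<1$, we used the assumption that $C$ is a single point in
\eqref{e:res2} and in Step~3. We do not know the optimal exponent for larger
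contact sets in that range.

\end{document}
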